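# A Short Proof for Asynchronous Heavy-Tailed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. (2026) proved that asynchronous clipped SGD with local updates attains the optimal rate $O(T^{-\frac{\alpha-1}{3\alpha-2}})$ when the noise has only an $\alpha$-th moment, and that it tolerates unbounded delays when stale updates are downweighted. We give a short, self-contained proof with the same assumptions and learning rates. We subtract the *clipped noise* from each clipped stochastic gradient. What remains satisfies a deterministic polarization inequality, however large or stale the gradient is, and the classical argument for asynchronous SGD then applies. The proof covers every buffer size, both norm and coordinate-wise clipping, and server-side clipping. Without server-side clipping, a small addition also removes one term from the known bound.

## 1 Introduction

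Gradient noise of infinite variance can prevent SGD from converging, and clipping is the standard remedy (Zhang et al., 2020). Clipping is awkward to analyze because its bias depends on the gradient being estimated. In asynchronous training with local updates, that gradient is also taken at a stale, drifted point.

Sun et al. (2026), cited below as [S], overcome both difficulties. They estimate the conditional moments of a clipped stochastic gradient in two regimes, according to whether the true gradient is small or large. A further three-case lemma moves their progress measure between the local and global models. They then solve a recursion in which the staleness error appears on both sides.

We show that all three steps can be avoided. For a stale gradient $b$ and noise $\xi$, write

$$\mathrm{Clip}(u,b+\xi)=\underbrace{\mathrm{Clip}(u,b+\xi)-\mathrm{Clip}(u,\xi)}_{\text{signal }s}+\underbrace{\mathrm{Clip}(u,\xi)}_{\text{noise }n}.\tag{1}$$

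The vector $n$ does not involve $b$, so its mean and second moment take one line each. The vector $s$ needs no probability. Because clipping is a projection, every vector $a$ satisfies

$$2\langle a,s\rangle\ \ge\ \mathbf 1\{\|\xi\|\le u/2\}\min\{\|a\|^2,\tfrac u2\|a\|\}+\|s\|^2-\|a-b\|^2 .$$

For $u=\infty$ this is the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. We take $a$ to be the gradient at the current global model. The first term on the right then measures progress at the correct point. The second pays for the signal's contribution to the smoothness and staleness errors, so it cancels and never has to be estimated.

**Contributions.** (1) We reprove the main theorem of [S] (their Theorem 1) at full strength. The entire proof is Lemma 1 and Appendix B.1. (2) The same argument gives their guarantees for server-side clipping and for vanilla and $N$-adapted aggregation. (3) As a by-product, we raise their delay tolerance for vanilla $SGDClip$ from $T^{\frac{\alpha}{2(3\alpha-2)}}$ to $T^{\frac{\alpha}{3\alpha-2}}$.

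## 2 Related Work

**Heavy-Tailed Optimization.** The lower bound $T^{-\frac{\alpha-1}{3\alpha-2}}$ is due to Zhang et al. (2020), who also use the truncation estimates that we apply to $n$. Analyses without bounded gradients commonly separate small from large gradients (e.g., Koloskova et al., 2023). Viewing clipping as a projection is standard (e.g., Xiao et al., 2023).

Two recent sequential analyses are close to ours. El Bakkali El Kadi et al. (2026) bound the bias by comparing the random clipping factor with its noiseless value. The preprint arXiv:2612.51181 uses the optimality condition of the projection. Both compare $\mathrm{Clip}(u,b+\xi)$ with $\mathrm{Clip}(u,b)$, whereas (1) compares it with $\mathrm{Clip}(u,\xi)$.

Our choice has a precedent in robust statistics. Analyses of Huber regression evaluate the bias at the true parameter and obtain curvature from samples whose noise is below half the threshold (e.g., Sun, Zhou and Fan, 2020). We turn this device into an inequality that also absorbs staleness.

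**Asynchronous Distributed Training.** Our outer argument, which polarizes and cancels staleness against the retained square, is that of Lian et al. (2015). Buffered aggregation follows Nguyen et al. (2022), and the delay counting in Appendix B.3 follows Mishchenko et al. (2022). Wu and Luo (2026) treat heavy tails through normalized momentum and a delay threshold. Erickson and Johansson (2026) analyze clipped asynchronous SGD under sub-Weibull noise, which has finite variance. Neither covers the setting of [S], and we know of no other proof of its theorem.

From [S] we keep the progress measure $\Phi$, the delay statistics, the exchange of summations that produces $\Lambda$, and the Lipschitz estimate for the server's clipping factor. We invoke none of its lemmas.

**Notations.** There are $N$ clients, $T$ server rounds, $M\le N$ client updates per round, and $K$ local steps per update. Norms are Euclidean.

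## 3 Asynchronous Heavy-Tailed Optimization

Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth, with $\Delta:=F(x_0)-\inf F\in(0,\infty)$. The map $\mathrm{Clip}(u,\cdot)$ is the Euclidean projection onto a set $C$, which is either the ball of radius $u$ (norm clipping) or the cube $[-u,u]^d$ (coordinate-wise clipping). The main text of [S] describes the cube and its proofs use the ball, so we treat both. Put $U:=u$ for the ball and $U:=\sqrt d\,u$ for the cube.

**Server- and Client-Centric Asynchronous Models.** The $i$-th update aggregated in round $t$ starts from $x_{\tau_{t,i}}$ and has delay $p_{t,i}:=t-\tau_{t,i}\ge1$. The two models differ only in the time stamps they produce. As in the analysis of [S], the time stamps are arbitrary but do not depend on the noise.

We index local steps by $j=(t,i,k)$, let $J_t$ be the set of steps aggregated in round $t$, and write $\tau_j:=\tau_{t,i}$. Starting from $y_{t,i,1}=x_{\tau_{t,i}}$, the client computes

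$$\psi_j=\mathrm{Clip}\big(u,\nabla F(y_j)+\xi_j\big),\qquad y_{t,i,k+1}=y_{t,i,k}-\eta_\ell\psi_{t,i,k}.$$

Thus every client estimates $\nabla F$, as in the proofs of [S]. Let $\mathbb E_t$ condition on the noise aggregated before round $t$, which determines $x_0,\dots,x_{t-1}$. For some $\alpha\in(1,2)$ and $D>0$, we assume

$$\mathbb E_t\,\xi_j=0,\qquad \mathbb E_t\|\xi_j\|^\alpha\le D^\alpha\qquad(j\in J_t).\tag{2}$$

This follows from the step-by-step assumption of [S] by the tower property.

**Staleness-Aware Downplaying.** The server gives each update a weight $\omega_{t,i}\in(0,1]$. Vanilla aggregation uses $\omega_{t,i}=1$. Staleness-aware downplaying (SD) uses $1/p_{t,i}$, and its $N$-adapted form uses $1/\max\{p_{t,i},N\}$. With

$$w_j:=\frac{\omega_{t,i}}{MK},\qquad g_t:=\sum_{j\in J_t}w_j\psi_j,\qquad h:=\eta\eta_\ell K,$$

the two algorithms are

$$SGDClip:\ \ x_t=x_{t-1}-hg_t,\qquad\quad Clip^2:\ \ x_t=x_{t-1}-\eta\,\mathrm{Clip}(\tilde u,K\eta_\ell g_t).$$

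Round $t$ has total weight $\bar w_t:=\sum_{j\in J_t}w_j\le1$. Step $j$ misses the rounds $W_j:=\{\tau_j+1,\dots,t-1\}$, whose total weight is $\Omega_j:=\sum_{r\in W_j}\bar w_r$. Define

$$P_1:=\sum_t\bar w_t,\qquad P_2:=\sum_t\bar w_t^2,\qquad \Lambda:=\max_r\sum_{j:\,r\in W_j}w_j\Omega_j,\qquad\bar\Lambda:=\max\{1,\Lambda\}.$$

For SD weights, $P_1$, $P_2$ and $\Lambda$ are exactly the quantities in [S]. The scales of the bias, the variance and the local drift are

$$B:=D^\alpha u^{1-\alpha},\qquad V:=D^\alpha U^{2-\alpha},\qquad \varepsilon:=LK\eta_\ell U.$$

## 4 Convergence Analysis

All statements assume the setting of Section 3, and their proofs are in Appendix B. Constants in $O(\cdot)$ do not depend on $T$, $M$, $N$ or the delays. They depend on $d$ only for coordinate-wise clipping.

### 4.1 $SGDClip$ with Staleness-Aware Downplaying

We begin with the main theorem.

**Theorem 1** (Theorem 1 of [S]). *Let $u=\Theta(T^\zeta)$, $\eta_\ell=\Theta(T^\nu)$ and*

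$$\eta\eta_\ell=\min\Big\{\sqrt{\frac{\Delta}{LK^2D^\alpha u^{2-\alpha}P_2}},\ \frac{c_0}{LK\sqrt{\bar\Lambda}}\Big\}\tag{3}$$

*with $c_0=1/374$, or any other constant $c_0\in(0,1/4]$. Then $SGDClip$ with SD satisfies*

$$\min_{t\in[T]}\mathbb E\|\nabla F(x_{t-1})\|\le O\bigg(T^{\frac{2-\alpha}4\zeta}\frac{P_2^{1/4}}{P_1^{1/2}}+\frac{\bar\Lambda^{1/4}}{P_1^{1/2}}+T^{(1-\alpha)\zeta}+T^{\nu+\zeta}+\sqrt{\frac\Lambda{P_2}}\bigg).\tag{4}$$

We also recover the explicit bound behind (4), with smaller constants (Appendix A).

### 4.2 $Clip^2$ with Staleness-Aware Downplaying

Server-side clipping multiplies the update by a factor that is correlated with the noise. *Our inequality for the signal is deterministic, so we may simply multiply it by this factor.* Only the mean of the noise part needs a new estimate.

**Theorem 2** (Theorem 3 of [S]). *Fix $\kappa\in(0,1]$. Choose the parameters as in Theorem 1, for instance with $c_0=\kappa/536$, and suppose*

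$$\tilde u\ge\kappa K\eta_\ell u,\qquad u\ge D(1024/\kappa^2)^{1/\alpha},\qquad LK\eta_\ell\le\kappa/46.\tag{5}$$

*Then $Clip^2$ with SD satisfies (4).*

### 4.3 Optimal Rates and Delay Tolerance

Let $\theta:=\frac{\alpha-1}{3\alpha-2}$ and $\tau:=\max_{t,i}p_{t,i}$. We call the parameters *tuned to $H$* if $u=\Theta(H^{\frac1{3\alpha-2}})$ and $\eta_\ell=\Theta(H^{-\frac\alpha{3\alpha-2}})$. The next statement collects Eq. (1), Propositions 1 and 2, and Theorems 2 and 4 of [S].

**Proposition 1.** *Consider $SGDClip$, or $Clip^2$ with $\tilde u\ge\kappa K\eta_\ell u$, tuned to a sufficiently large $H$. Then $\min_t\mathbb E\|\nabla F(x_{t-1})\|$ is bounded as follows.*

*(a) For vanilla weights, $H=T$, $\eta=\Theta(1)$ and $\tau=O(T^{\frac\alpha{2(3\alpha-2)}})$, it is $O(T^{-\theta})$.*

*(b) For SD with (3), suppose a fraction $q$ of the delays is at most $A$, and let $H=qT/A$. Then it is $O(H^{-\theta}+\sqrt{NA/H})$.*

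*(c) For $N$-adapted weights, $H=T$ and $h=\min\{N\sqrt{\Delta/(LVT)},\,c_0/L\}$, it is $O(T^{-\theta}+N/\sqrt T)$ for all delays.*

The split (1) also gives an improvement, which none of the results above relies on.

**Proposition 2.** *In Theorem 1, the term $\sqrt{\Lambda/P_2}$ can be deleted. For $SGDClip$, Proposition 1(a) holds for $\tau=O(T^{\frac\alpha{3\alpha-2}})$ when $\eta$ is a sufficiently small constant.*

This tolerance has the same order as the delay threshold of Wu and Luo (2026).

## 5 Conclusion & Discussions

Once the clipped noise is subtracted, asynchronous clipped SGD can be analyzed like ordinary asynchronous SGD with a small additive bias. The proof for $SGDClip$ uses only that clipping is a projection onto a bounded convex set containing a ball. We have not treated delay compensation (Theorem 5 of [S]), which concerns a different update and assumes a Lipschitz Hessian. It would be interesting to know whether (1) also shortens high-probability analyses.

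# Supplementary Materials

## A Convergence Result Comparison

The table lists the coefficients in the explicit bounds for $SGDClip$ with norm clipping. Our rows assume $u\ge8D$, and Appendix B.5 covers smaller thresholds.

| | $\frac{\Delta}{hP_1}$ | $\frac{LhVP_2}{P_1}$ | $L^2h^2\Lambda V$ | $B^2$ | $\varepsilon^2$ |
|---|---|---|---|---|---|
| [S], proof of Theorem 1 | 128 | 128 | 34816 | $>1600\cdot16^\alpha$ | 17408 |
| Theorem 3 | 8 | 8 | 16 | 8 | 8 |
| Appendix B.4 | 8 | 20 | 0 | 10 | 8 |

## B Complete Proofs

Define $\Phi(a):=\min\{\|a\|^2,\tfrac u2\|a\|\}$. We use the standard characterization of the projection onto a closed convex set:

$$\langle z-\mathrm{Clip}(u,z),\ \mathrm{Clip}(u,z)-c\rangle\ge0\qquad\text{for all }z\in\mathbb R^d,\ c\in C.\tag{6}$$

**Lemma 1.** *For $a,b,\xi\in\mathbb R^d$, let $s:=\mathrm{Clip}(u,b+\xi)-\mathrm{Clip}(u,\xi)$ and $\chi:=\mathbf 1\{\|\xi\|\le u/2\}$. Then*

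$$2\langle a,s\rangle\ge\chi\,\Phi(a)+\|s\|^2-\|a-b\|^2.$$

*Proof.* Let $n:=\mathrm{Clip}(u,\xi)$, and let $v$ be the vector of length $\chi\min\{\|a\|,u/2\}$ in the direction of $a$. If $v\ne0$, then $n=\xi$ has norm at most $u/2$. So we always have $n+v\in C$ and $\langle\xi-n,v\rangle=0$. Apply (6) with $(z,c)=(b+\xi,\,n+v)$ and then with $(z,c)=(\xi,\,n+s)$:

$$\langle b-s,\,s-v\rangle\ \ge\ \langle\xi-n,\,v-s\rangle=\langle\xi-n,\,-s\rangle\ \ge\ 0.$$

Hence

$$2\langle a,s-v\rangle\ge2\langle s,s-v\rangle+2\langle a-b,s-v\rangle\ge2\langle s,s-v\rangle-\|s-v\|^2-\|a-b\|^2 .$$

The right side equals $\|s\|^2-\|v\|^2-\|a-b\|^2$. Finally, $2\langle a,v\rangle-\|v\|^2\ge\|a\|\|v\|=\chi\,\Phi(a)$. ∎

### B.1 $SGDClip$

Write $a_t:=\nabla F(x_{t-1})$ and $b_j:=\nabla F(y_j)$. Split $\psi_j=s_j+n_j$ with $n_j:=\mathrm{Clip}(u,\xi_j)$. In a sum over $j$, the letter $t$ denotes the round of $j$. The iterates are bounded for fixed $T$, so all expectations below are finite.

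**Theorem 3.** *For any weights, if $u\ge8D$ and $Lh\sqrt{\bar\Lambda}\le1/4$, then $SGDClip$ satisfies*

$$\frac1{P_1}\sum_{t=1}^T\bar w_t\,\mathbb E\,\Phi(a_t)\ \le\ \mathcal E:=8\Big(\frac\Delta{hP_1}+LhV\frac{P_2}{P_1}+2L^2h^2\Lambda V+B^2+\varepsilon^2\Big).$$

*Proof.* Set

$$G:=\sum_t\bar w_t\mathbb E\,\Phi(a_t),\qquad S:=\sum_jw_j\mathbb E\|s_j\|^2,\qquad R:=\sum_jw_j\mathbb E\|a_t-b_j\|^2.$$

*Step 1: one local step.* We have

$$\|\xi_j-n_j\|\le\|\xi_j\|\mathbf 1\{\|\xi_j\|>u\}\le\|\xi_j\|^\alpha u^{1-\alpha},\qquad\|n_j\|^2\le\min\{\|\xi_j\|,U\}^2\le\|\xi_j\|^\alpha U^{2-\alpha}.$$

By (2), it follows that

$$\|\mathbb E_tn_j\|\le B,\qquad\mathbb E_t\|n_j\|^2\le V,\qquad\mathbb E\|\psi_j\|^2\le2\mathbb E\|s_j\|^2+2V.\tag{7}$$

For $0\le c\le u/8$, the number $2c\|a\|$ is at most both $\frac12\|a\|^2+2c^2$ and $\frac u4\|a\|$, so

$$2c\|a\|\le\tfrac12\Phi(a)+2c^2.\tag{8}$$

Since $B\le D\le u/8$, this gives $2\mathbb E_t\langle a_t,n_j\rangle\ge-\frac12\Phi(a_t)-2B^2$. By Markov's inequality, $\|\xi_j\|\le u/2$ has conditional probability at least $1-2D/u\ge3/4$. Adding the expectation of Lemma 1 therefore yields

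$$2\mathbb E\langle a_t,\psi_j\rangle\ge\tfrac14\mathbb E\,\Phi(a_t)+\mathbb E\|s_j\|^2-\mathbb E\|a_t-b_j\|^2-2B^2.\tag{9}$$

*Step 2: descent.* By smoothness and Cauchy–Schwarz,

$$F(x_t)\le F(x_{t-1})-h\sum_{j\in J_t}w_j\langle a_t,\psi_j\rangle+\frac{Lh^2}2\,\bar w_t\sum_{j\in J_t}w_j\|\psi_j\|^2.$$

Take expectations, sum over $t$, and multiply by $2/h$. By (7), (9) and $\bar w_t\le1$,

$$\tfrac14G+S\le\frac{2\Delta}h+2Lh(S+VP_2)+2B^2P_1+R.\tag{10}$$

*Step 3: staleness.* Since $\|y_j-x_{\tau_j}\|\le K\eta_\ell U$, smoothness and Cauchy–Schwarz give

$$\|a_t-b_j\|^2\le2\varepsilon^2+2L^2\|x_{t-1}-x_{\tau_j}\|^2\le2\varepsilon^2+2L^2h^2\,\Omega_j\sum_{r\in W_j}\sum_{l\in J_r}w_l\|\psi_l\|^2.$$

Multiply by $w_j$ and sum over $j$. A term $w_l\|\psi_l\|^2$ with $l\in J_r$ collects the factor $\sum_{j:\,r\in W_j}w_j\Omega_j\le\Lambda$. By (7),

$$R\le2\varepsilon^2P_1+4L^2h^2\Lambda\,(S+VP_1).$$

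Insert this in (10). The coefficient of $S$ on the right is $2Lh+4L^2h^2\Lambda\le3/4$, so $S$ drops out. Multiplying by $4/P_1$ finishes the proof. ∎

**Proof of Theorem 1.** The choice (3) gives $Lh\sqrt{\bar\Lambda}\le1/4$. We first show that $\min_t\mathbb E\|a_t\|=O(\sqrt{\mathcal E})$.

If $\mathcal E>D^2/8$, this already holds at $t=1$, because $\|\nabla F(x_0)\|\le\sqrt{2L\Delta}$. Otherwise $B\le D/8$, which forces $u\ge8D$, and Theorem 3 applies. From $\|a\|\le\sqrt{\Phi(a)}+2\Phi(a)/u$ and Jensen's inequality,

$$\min_t\mathbb E\|a_t\|\le\sqrt{\mathcal E}+2\mathcal E/u\le2\sqrt{\mathcal E}.$$

Now write (3) as $h=\min\{h_1,h_2\}$, where $h_1=\Theta((VP_2)^{-1/2})$ and $h_2=\Theta(\bar\Lambda^{-1/2})$. Use $1/h\le1/h_1+1/h_2$ in the first term of $\mathcal E$, and $h\le h_1$ in the next two:

$$\mathcal E=O\Big(\frac{\sqrt{VP_2}}{P_1}+\frac{\sqrt{\bar\Lambda}}{P_1}+B^2+\varepsilon^2+\frac\Lambda{P_2}\Big).\tag{11}$$

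Since $V=\Theta(T^{(2-\alpha)\zeta})$, $B=\Theta(T^{(1-\alpha)\zeta})$ and $\varepsilon=\Theta(T^{\nu+\zeta})$, taking square roots gives (4). ∎

This completes the proof of the main theorem. The remaining subsections concern the other results.

### B.2 $Clip^2$

**Theorem 4.** *Assume (5) and $Lh\sqrt{\bar\Lambda}\le1/4$, and put $\beta:=3B/\kappa+\varepsilon/32$. For any weights, $Clip^2$ with norm clipping satisfies*

$$\frac1{P_1}\sum_t\bar w_t\mathbb E\,\Phi(a_t)\le\frac8\kappa\Big(\frac\Delta{hP_1}+LhV\frac{P_2}{P_1}+2L^2h^2\Lambda V+\frac{\beta^2}\kappa+\varepsilon^2\Big).$$

*For coordinate-wise clipping, the same holds with $d\beta^2$ in place of $\beta^2$, provided $\varepsilon\le\kappa u/46$.*

*Proof.* The hypotheses give $B\le\kappa^2u/1024$, $D\le\kappa u/32$ and $\varepsilon\le\kappa u/46$. Hence $u\ge8D$ and $\beta/\kappa\le u/8$.

Consider norm clipping first. The update is $x_t=x_{t-1}-h\lambda_tg_t$, where

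$$\lambda_t:=\lambda(g_t),\qquad\lambda(g):=1/\max\{1,\,K\eta_\ell\|g\|/\tilde u\}.$$

The function $\lambda$ is $\frac1{\kappa u}$-Lipschitz, and $\kappa\le\lambda_t\le1$ because $\|g_t\|\le u$. The vector $g_t^0:=\sum_{l\in J_t}w_l\,\mathrm{Clip}(u,\nabla F(x_{\tau_l}))$ is determined before round $t$. Since projections are nonexpansive,

$$\|g_t-g_t^0\|\le\sum_{l\in J_t}w_l\big(\min\{\|\xi_l\|,2u\}+\varepsilon\big)\le\sum_{l\in J_t}w_l\big(2\|n_l\|+\varepsilon\big).$$

By (7) and Cauchy–Schwarz, $\mathbb E_t[\|n_l\|\|n_j\|]\le V=uB$. Also $\mathbb E_t\|n_j\|\le D$. Therefore

$$\|\mathbb E_t[\lambda_tn_j]\|\le\lambda(g_t^0)B+\frac{\mathbb E_t\big[\|g_t-g_t^0\|\|n_j\|\big]}{\kappa u}\le B+\frac{2uB+\varepsilon D}{\kappa u}\le\beta.$$

By (8) with $c=\beta/\kappa$, we get $2\mathbb E_t\langle a_t,\lambda_tn_j\rangle\ge-\frac\kappa2\Phi(a_t)-2\beta^2/\kappa$. Multiply Lemma 1 by $\lambda_t$, use $\kappa\le\lambda_t\le1$, and add as in Step 1:

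$$2\mathbb E\langle a_t,\lambda_t\psi_j\rangle\ge\tfrac\kappa4\mathbb E\,\Phi(a_t)+\mathbb E\|\lambda_ts_j\|^2-\mathbb E\|a_t-b_j\|^2-2\beta^2/\kappa.\tag{12}$$

Moreover, $\mathbb E\|\lambda_t\psi_j\|^2\le2\mathbb E\|\lambda_ts_j\|^2+2V$. Steps 2 and 3 now apply verbatim with $\lambda_t\psi_j$, $\lambda_ts_j$ and (12) in place of $\psi_j$, $s_j$ and (9). This proves the bound.

For coordinate-wise clipping, $\lambda_t$ is a diagonal matrix. Each coordinate undergoes one-dimensional norm clipping, its noise satisfies (2), and its local gradient drift is at most $\varepsilon$. Thus (12) holds in each coordinate. Sum over coordinates, using

$$\sum_{m=1}^d\Phi(a^{(m)})\ge\sum_{m=1}^d|a^{(m)}|^2\min\Big\{1,\frac u{2\|a\|}\Big\}=\Phi(a).$$

This gives (12) with $d\beta^2$ in place of $\beta^2$, and we conclude as before. ∎

**Proof of Theorem 2.** The bound of Theorem 4 is $O(\mathcal E)$, so the proof of Theorem 1 applies with other constants. If the extra condition for coordinate-wise clipping fails, then $\sqrt{\mathcal E}\ge\varepsilon>\kappa D/46$, and the claim again holds at $t=1$. ∎

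### B.3 Proof of Proposition 1

Under tuning to $H$, each of $\sqrt{V/H}$, $B^2$ and $\varepsilon^2$ is $O(H^{-2\theta})$. The conditions on $u$ and $\eta_\ell$ in Theorems 3 and 4 hold for large $H$. It therefore suffices to check $Lh\sqrt{\bar\Lambda}\le1/4$ and to bound $\mathcal E$. A client works on one update at a time, so each round is missed by at most $N$ updates.

(a) Here $P_1=P_2=T$, $\bar\Lambda\le\tau^2$ and $h=\Theta(T^{-\frac\alpha{3\alpha-2}})$. Thus $h\tau^2=O(1)$ and $h\tau\to0$. Both $1/(hT)$ and $hV$ are $O(T^{-2\theta})$, and hence so is $\mathcal E$.

(b) The step-size condition holds by (3). Since $\Omega_j\le p_{t,i}$, we have $\Lambda\le N/M$. At least $qMT$ updates have $\omega_{t,i}\ge1/A$, so

$$P_1\ge H,\qquad P_1\ge P_2\ge\sum_{t,i}(\omega_{t,i}/M)^2\ge\frac H{MA}.$$

By (11), $\mathcal E=O(H^{-2\theta}+NA/H)$.

(c) Now $\bar w_t\le1/N$. Hence $P_2\le P_1/N$, $\Omega_j\le p_{t,i}/N$ and $\Lambda\le1$, which gives the step-size condition. Counting missed rounds gives $\sum_{t,i}(p_{t,i}-1)\le NT$, so

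$$\sum_{t,i}\frac1{\omega_{t,i}}\le\sum_{t,i}(p_{t,i}-1+N)\le2MNT.$$

By Cauchy–Schwarz, $P_1\ge T/(2N)$. Substituting $h$ gives $\mathcal E=O(T^{-2\theta}+N^2/T)$. ∎

### B.4 Proof of Proposition 2

We work under the hypotheses of Theorem 3 and sharpen Step 3. First we claim that

$$\Gamma_r:=\sum_{j:\,r\in W_j}w_j\le2\sqrt{\bar\Lambda}\qquad\text{for every }r.$$

For $t>r$, let $v_t\le\bar w_t\le1$ be the part of this sum coming from $J_t$. Every step counted in $v_t$ has $\Omega_j\ge\sum_{r<t'<t}v_{t'}$. Therefore

$$\Gamma_r^2=\sum_tv_t^2+2\sum_tv_t\sum_{r<t'<t}v_{t'}\le\Gamma_r+2\Lambda.$$

Hence $\Gamma_r\le\frac12(1+\sqrt{1+8\Lambda})\le2\sqrt{\bar\Lambda}$, as claimed.

Next write

$$g_r=\sum_{l\in J_r}w_ls_l+\sum_{l\in J_r}w_l\mathbb E_rn_l+z_r.$$

The $z_r$ are martingale differences with $\mathbb E\|z_r\|^2\le\bar w_r^2V$. Cauchy–Schwarz for the first two parts and orthogonality for the third give

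$$\mathbb E\|x_{t-1}-x_{\tau_j}\|^2\le3h^2\sum_{r\in W_j}\Big(\Omega_j\sum_{l\in J_r}w_l\big(\mathbb E\|s_l\|^2+B^2\big)+\bar w_r^2V\Big).$$

Summing as in Step 3 and using $Lh\sqrt{\bar\Lambda}\le1/4$,

$$R\le2\varepsilon^2P_1+6L^2h^2\Big(\Lambda(S+B^2P_1)+2\sqrt{\bar\Lambda}\,VP_2\Big)\le2\varepsilon^2P_1+\tfrac38(S+B^2P_1)+3LhVP_2.$$

In (10), $S$ again drops out, leaving

$$\frac G{P_1}\le\frac{8\Delta}{hP_1}+20LhV\frac{P_2}{P_1}+10B^2+8\varepsilon^2.$$

Using this bound in place of $\mathcal E$ in the proof of Theorem 1 removes $\Lambda/P_2$ from (11). For vanilla weights, the only remaining restriction on the delays is $Lh\tau\le1/4$, which proves the second claim. ∎

### B.5 The Explicit Bound for Small Thresholds

The appendix of [S] states its explicit bound for $SGDClip$ with norm clipping for all $u>0$. The range $u<8D$ is not needed above, but we cover it for completeness.

Let $g=b+\xi$ and $\psi=\mathrm{Clip}(u,g)$. From $\langle g,\psi\rangle\ge u\|g\|-u^2/4$, $\|\psi\|\le u$ and $\|s\|\le2u$, we get

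$$2\langle a,\psi\rangle\ge2u\|a\|-4u\|a-g\|-\tfrac12u^2\ge\tfrac14\Phi(a)+\|s\|^2-\|a-b\|^2-4u\|\xi\|-\tfrac{17}2u^2.$$

When $u<8D$, we have $u\le8^\alpha B$ and $D\le8^{\alpha-1}B$. So (9) holds with $9\cdot64^\alpha B^2$ in place of $2B^2$. The estimates (7) and Steps 2 and 3 do not use $u\ge8D$. Theorem 3 therefore holds with $36\cdot64^\alpha B^2$ in place of $8B^2$. Since $36\cdot64^\alpha<1600\cdot16^\alpha$, this still implies the bound of [S].
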